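# One semantic value fewer per model: near-optimal height bounds in passive learning settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that searches for a formula separating positive from negative models needs to know when to stop. For logics with a finite compositional semantics, Bordais and Neider bound the number of distinct subformulas required by the number of tuples of semantic values. For one formula type and $k$ models with $m_1,\dots,m_k\ge2$ values, their bound is $\prod_i m_i$.

Under the same assumptions, we show that a separating formula meeting this bound can be chosen of height $O(k\log^2(k+1))\prod_i(m_i-1)$. If every model has at most $m$ values, for a fixed $m\ge3$, height $O((m-1)^k\log(k+1))$ suffices. Without binary operators, these bounds hold for the size itself. The second bound is optimal up to its logarithmic factor. It also determines, up to that factor, the worst-case length of a shortest word accepted by $k$ complete deterministic $m$-state automata over an unrestricted alphabet. Finally, with binary operators and at least three values per model, the original size bound is optimal up to a factor of three. Our lower bounds use logics constructed for the purpose.

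## 1 Introduction

In passive learning, one is given finitely many positive and negative models and looks for a formula that holds in exactly the positive ones. Enumeration algorithms build candidates from the bottom up. They can report failure only if they know how large, or how deeply nested, a solution may have to be.

Bordais and Neider [3] give a general answer. Suppose that each model assigns to each formula one of finitely many values, that these values can be computed inductively, and that they determine satisfaction. Then a separating formula never needs two subformulas with the same values in all models. For one formula type and $k$ models with $m$ values each, this bounds the size by $m^k$, and hence also the height. We show that the correct base for the height is $m-1$.

Several earlier results are related. The theorem of [3] extends a bound for CTL and ATL from [4], and short separating formulas for fragments of LTL are studied in [11]. The recent framework of [6] addresses the complexity of learning when a size bound is part of the input. For logics with only constants and unary operators, our question concerns the shortest word accepted by several deterministic automata. Deciding whether such a word exists is PSPACE-complete already for three-state automata [5]. Ang and Shallit [1] prove that the product bound on its length is attained for two automata, and observe by computation that it is not always attained for three automata over two letters. We know of no earlier exponential improvement of this bound for arbitrary complete automata with a fixed number of states.

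**Our contributions.** Section 2 recalls the framework. Section 3 states our main result, Theorem 4. It keeps the assumptions and the conclusion of [3, Theorem 18] and adds a height bound in which every model contributes one value fewer. It also improves the size bound when some separating formula has few binary subformulas. The gain appears when there are many models compared with the number of values per model.

Section 4 gives applications to modal and temporal logics and to automata. Section 5 gives lower bounds. The table summarises the worst case over all logics with one type, for $k\ge2$ models and a fixed number $m\ge3$ of values per model.

| Measure | Bound from [3] | Upper bound here | Lower bound here |
|---|---|---|---|
| height | $m^k$ | $O((m-1)^k\log k)$ | $(m-1)^k$ |
| $\log_2(1+\text{tree size})$ | $m^k$ | $O((m-1)^k\log k)$ | $(m-1)^k$ |
| size, no binary operators | $m^k$ | $O((m-1)^k\log k)$ | $(m-1)^k$ |
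| size, binary operators allowed | $m^k$ | $m^k$ | $(1-2/m)\,m^k$ |

The upper bounds come from a rank argument with several known ingredients. Ranks of matrices indexed by parts of words are used by Nisan [12] and, for non-contiguous parts, by Limaye, Malod and Srinivasan [9]. Lexicographically least words are a standard tool around Shirshov's theorem [7]. The invariant subspace of vectors with sum zero is familiar from synchronizing automata [2]. The trade-off in Lemma 12 was suggested by Kayal's bound for sums of powers of commutative polynomials [8]. Our contribution is to cut one optimal word at many independently chosen positions, which yields a large triangular matrix.

Complete proofs are in the appendices.

## 2 Definitions

We write $[i,j]$ for the set of integers from $i$ to $j$, and $x[i]$ for the $i$-th component of a tuple $x$.

### 2.1 Abstract logical formalism

We use the formalism of [3].

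**Definition 1 (Syntax).** A *logic* $\mathsf L$ has a finite set $\mathcal T$ of types, some of which are *final*, and a possibly infinite set of operators of arity 0, 1 or 2. Each operator has a result type and, for each argument, a set of admissible types. *Formulas* are the well-typed terms. A *fragment* is obtained by keeping a subset of the operators.

We measure a formula $\varphi$ in four ways.

- Its *size* $\mathsf{sz}(\varphi)$ is its number of distinct subformulas.
- Its *tree size* $\mathsf{tr}(\varphi)$ is the number of nodes of its syntax tree.
- Its *height* $\mathsf{ht}(\varphi)$ is the largest number of nodes on a branch.
- $\mathsf{bin}(\varphi)$ is its number of distinct subformulas whose top operator is binary.

We have $\mathsf{ht}(\varphi)\le\mathsf{sz}(\varphi)\le\mathsf{tr}(\varphi)<2^{\mathsf{ht}(\varphi)}$. The first three quantities are equal when $\mathsf{bin}(\varphi)=0$.

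### 2.2 Samples

A *model* satisfies or rejects each formula of final type. A *sample* $\mathcal S=(\mathcal P,\mathcal N)$ is a pair of finite sets of models, which we also identify with $\mathcal P\cup\mathcal N$. A formula of final type is *separating* if all models in $\mathcal P$ satisfy it and all models in $\mathcal N$ reject it. Throughout, $k\ge1$ is the number of models in the sample.

## 3 Main results

### 3.1 Assumptions on the satisfaction relation

**Assumption 2.** Each model $M$ comes with pairwise disjoint finite sets $\mathsf{SEM}_M(\tau)$, for $\tau\in\mathcal T$, and a function $\mathsf{sem}_M$ sending formulas of type $\tau$ into $\mathsf{SEM}_M(\tau)$, such that:

1. whether $M$ satisfies a formula $\varphi$ of final type depends only on $\mathsf{sem}_M(\varphi)$;
2. the value of a compound formula depends only on its top operator and the values of its arguments.

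In the terminology of [3], these data *inductively capture the semantics*. We call $\mathsf{sem}(\varphi):=(\mathsf{sem}_M(\varphi))_{M\in\mathcal S}$ the *value* of $\varphi$. It determines the type of $\varphi$ and whether $\varphi$ is separating.

**Theorem 3 ([3, Theorem 18]).** Under Assumption 2, if a fragment contains a separating formula, then it contains one of size at most
$$n_{\mathcal S}:=\sum_{\tau\in\mathcal T}\prod_{M\in\mathcal S}|\mathsf{SEM}_M(\tau)|.$$

### 3.2 Main theorem and proof sketch

A stopping criterion needs explicit constants. Let $\gamma_k$ be the product of $(z-1)/(z-2)$ over the first $k$ odd primes $z$. Mertens' estimate $\prod_{z\le x,\ z\text{ prime}}(1-1/z)^{-1}=O(\log x)$ gives $\gamma_k=O(\log(k+1))$. Put
$$\lambda_k:=\lceil\log_2(k+1)\rceil,\qquad \kappa_k:=100\,k\lambda_k\gamma_k,\qquad C_m:=6\big(m+\operatorname{lcm}(1,\dots,m)\big).$$
Thus $\kappa_k=O(k\log^2(k+1))$, with an absolute constant.

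**Theorem 4 (Proof B).** Consider a logic $\mathsf L$, a fragment $\mathsf L'$, and a sample $\mathcal S$ of $k$ models satisfying Assumption 2. Let $m\ge3$ be an integer upper bound on all $|\mathsf{SEM}_M(\tau)|$, and put
$$d_{\mathcal S}:=\sum_{\tau\in\mathcal T}\prod_{M\in\mathcal S}\max\big(1,|\mathsf{SEM}_M(\tau)|-1\big),$$
$$h_{\mathcal S}:=\min\big\{\,n_{\mathcal S},\ \lfloor\kappa_k d_{\mathcal S}\rfloor,\ C_m\lambda_k|\mathcal T|(m-1)^k\,\big\}.$$
If $\mathsf L'$ contains a separating formula $\psi$, then:

1. It contains a separating formula $\varphi$ with $\mathsf{sz}(\varphi)\le n_{\mathcal S}$, $\mathsf{ht}(\varphi)\le h_{\mathcal S}$ and $\mathsf{tr}(\varphi)<2^{h_{\mathcal S}}$. Moreover, every separating $\mathsf L'$-formula of minimum tree size has height at most $h_{\mathcal S}$.
2. It contains a separating formula of size at most $(2\,\mathsf{bin}(\psi)+1)\,h_{\mathcal S}$. In particular, size $h_{\mathcal S}$ suffices if $\mathsf L'$ has no binary operator.

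For one type and models with $m_i\ge2$ values, we have $d_{\mathcal S}/n_{\mathcal S}\le\exp(-\sum_i1/m_i)$. So $h_{\mathcal S}<n_{\mathcal S}$ as soon as $\sum_i1/m_i>\ln\kappa_k$. For bounded $m_i$, the gain is exponential in $k$.

A branch of a formula can be read as a word whose letters are pieces of the formula. The theorem then reduces to the following statement.

**Proposition 5 (Proof A).** Let each letter of a finite alphabet have a positive integer cost and act by a total map on each of the non-empty sets $Q_1,\dots,Q_k$, of sizes $m_1,\dots,m_k$. Let $x,y\in\prod_iQ_i$, and let $w$ have minimum total cost among the words taking $x$ to $y$. Then:

- (a) $|w|+1\le\kappa_k\prod_i\max(1,m_i-1)$;
- (b) if $m\ge3$ and all $m_i\le m$, then $|w|+1\le C_m\lambda_k(m-1)^k$.

*Proof sketch.* Suppose that all $m_i$ equal $m\ge3$. Place $c$ well-separated windows of $n$ positions in $w$, and cut $w$ once in each window. Two choices of cuts define a *hybrid* word, which takes its segments alternately from the two factorizations. Consider the $n^c\times n^c$ matrix recording which hybrids take $x$ to $y$.

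If ties between optimal words are broken lexicographically and $w$ has no long periodic factor, this matrix is triangular with non-zero diagonal. It is also the entrywise product of $k$ matrices, one for each $Q_i$. Total maps preserve the subspace of vectors with sum zero, which has dimension $m-1$. This bounds the rank of each factor by $\sum_{s\le c}(m-1)^s\le2(m-1)^c$. Hence
$$n^c\le2^k(m-1)^{kc}.$$
The factor $2^k$ is paid once for all the cuts, so $c=k$ gives $n\le2(m-1)^k$.

Periodic factors are handled by testing the states of a few components at each cut. For (b), we apply the rank argument separately to the layers of a filtration of the product space. ∎

### 3.3 The semantic-based meta algorithm

The meta algorithm of [3] starts with the set $R_1$ of values of constants and closes it under the operators. Let $R_{t+1}$ consist of $R_t$ and all results of applying one operator to values in $R_t$. Counting values shows that this sequence is constant from index $n_{\mathcal S}$ on. The height bound gives an earlier index.

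**Corollary 6 (Proof B).** Under Assumption 2, for every fragment, $R_{h_{\mathcal S}}$ contains the values of all its formulas. This holds whether or not the sample is separable.

## 4 Use cases

### 4.1 Modal and temporal logics

Assumption 2 is verified in [3, Section 4] for modal logic and CTL on finite Kripke structures, ATL on finite concurrent game structures, and PCTL on finite Markov chains. In each case there is one type, and the values are the sets of states. For LTL on a finite or ultimately periodic word $uv^\omega$, the values are the sets of positions of $uv$.

Let $q_M$ be the number of states or positions of $M$. By Theorem 4, in every fragment of these logics, a separable sample has a separating formula of size at most $2^{\sum_Mq_M}$ and height at most
$$\kappa_k\prod_{M\in\mathcal S}(2^{q_M}-1).$$
For two-state models, the theorem lowers the height bound from $4^k$ to $O(3^k\log(k+1))$. We do not claim that these bounds are optimal for these particular logics.

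### 4.2 Words separating automata

**Corollary 7.** Consider $k$ complete deterministic finite automata with $m_1,\dots,m_k\ge2$ states, each labelled positive or negative. If some word is accepted by exactly the positive automata, then there is such a word of length less than $\kappa_k\prod_i(m_i-1)$.

If all automata have $m\ge3$ states and the alphabet is unrestricted, the worst-case length $L$ of a shortest such word satisfies
$$(m-1)^k\le L+1\le C_m\lambda_k(m-1)^k.$$

*Proof.* The upper bounds are Proposition 5 with unit costs. The lower bound is Proposition 8(1) below, with unary operators read as letters. It uses $k$ letters and only positive automata. ∎

In particular, for fixed $m\ge3$, the product bound that is exact for two automata [1] is exponentially too large as $k$ grows, over every alphabet.

## 5 Lower bounds

An *instance with parameters* $m_1,\dots,m_k$ consists of a logic with one type, one constant and $k$ further operators, together with a separable sample of $k$ positive models satisfying Assumption 2. The $i$-th model has $m_i$ values. The logic may depend on the parameters.

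The first proposition uses counters with a failure value, a standard construction for partial automata (see, for example, [10]).

**Proposition 8 (Proof C.1).** Let $m_1,\dots,m_k\ge2$ and $D:=\prod_i(m_i-1)$. There are instances with these parameters in which, respectively:

1. all $k$ operators are unary, and every separating formula has height at least $D$;
2. all $k$ operators are binary, and every separating formula has tree size at least $2^D-1$;
3. provided that $m_2=\dots=m_k=2$, all $k$ operators are unary, and every separating formula has height at least $kD$.

By item 3, the factor $\kappa_k$ cannot be replaced by anything smaller than $k$.

One might hope to replace $n_{\mathcal S}$ by $h_{\mathcal S}$ in the size bound for all logics. This is impossible, because a binary operator can force the counter to be run again on every subset of its digits.

**Proposition 9 (Proof C.2).** For all $m_1,\dots,m_k\ge3$, there is an instance with these parameters and $k$ binary operators in which every separating formula has size at least
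$$\Big(1-\frac2{m_k}\Big)\prod_im_i\ \ge\ \frac{n_{\mathcal S}}3.$$

## 6 Conclusion and future work

For a fixed number $m\ge3$ of values per model, the worst-case height of separating formulas grows with base exactly $m-1$ in the number of models. The worst-case size has base $m-1$ without binary operators and base $m$ with them.

Two logarithmic gaps remain. We do not know whether the factor $\lambda_k$ in Corollary 7 is necessary, nor whether $\kappa_k$ can be replaced by $O(k)$.

## A Proof of Proposition 5

Fix a linear order on the alphabet. For a word $u$, put $\nu(u):=(\operatorname{cost}(u),-|u|)$, and order $\mathbb Z^2$ lexicographically. The map $\nu$ is additive. Write $u\prec u'$ if $\nu(u)<\nu(u')$, or if $\nu(u)=\nu(u')$ and $u$ is lexicographically smaller than $u'$. This linear order is preserved by concatenation on either side, and each word has finitely many predecessors.

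The $\prec$-least word taking $x$ to $y$ is a longest one among those of minimum cost. It therefore suffices to bound its length.

For $w=a_1\cdots a_L$, we write $w[p:q]:=a_{p+1}\cdots a_q$. Vectors are rational row vectors, and $\delta_q$ is the unit vector of a state $q$. Words act linearly by $\delta_qu:=\delta_{qu}$. The subspace $Z_i\subseteq\mathbb Q^{Q_i}$ of vectors with sum zero has dimension $m_i-1$. Every word preserves the sum of the entries, so it preserves $Z_i$ and acts as the identity on $\mathbb Q^{Q_i}/Z_i$.

### A.1 Hybrid words

Let $w$ be any word and let $c,\ell\ge1$. Non-empty sets $W_1,\dots,W_c\subseteq[0,|w|-\ell]$ are *$\ell$-spaced windows* if $\max W_j+\ell\le\min W_{j+1}$ for all $j<c$. Put $W:=\prod_jW_j$ and $F(p):=w[p:p+\ell]$.

For $\mathbf p=(p_1,\dots,p_c)\in W$, set $p_0:=0$, $p_{c+1}:=|w|$ and $s_j(\mathbf p):=w[p_j:p_{j+1}]$ for $j\in[0,c]$. For $j\ge1$, the segment $s_j(\mathbf p)$ begins with $F(p_j)$. The *hybrid* of $\mathbf p,\mathbf q\in W$ is the product of $c+1$ segments
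$$\operatorname{hyb}(\mathbf p,\mathbf q):=s_0(\mathbf p)\,s_1(\mathbf q)\,s_2(\mathbf p)\,s_3(\mathbf q)\cdots.$$
Thus $\operatorname{hyb}(\mathbf p,\mathbf p)=w$. If $j$ is the least index with $p_j\ne q_j$, then

$$\text{segments }0,\dots,j-1\text{ of the hybrid spell }\begin{cases}w[0:p_j]&\text{if $j$ is odd,}\\ w[0:q_j]&\text{if $j$ is even.}\end{cases}\tag{1}$$

**Lemma 10.** Let $H$ be a $W\times W$ matrix whose diagonal entries are non-zero. Suppose that whenever $\mathbf p\ne\mathbf q$ and $H(\mathbf p,\mathbf q)\ne0$:

- (i) $\operatorname{hyb}(\mathbf p,\mathbf q)\succeq w$;
- (ii) $F(p_j)\ne F(q_j)$ for the least $j$ with $p_j\ne q_j$.

Then $H$ has rank $|W|$.

*Proof.* Put $g(\mathbf p):=\sum_{j\text{ odd}}\nu(s_j(\mathbf p))$. By additivity,
$$\nu(\operatorname{hyb}(\mathbf p,\mathbf q))=\nu(w)+g(\mathbf q)-g(\mathbf p).$$
Order each $W_j$ linearly so that $F$ is lexicographically non-decreasing if $j$ is odd, and non-increasing if $j$ is even. Order $W$ first by $g$, and break ties lexicographically using these orders on the $W_j$.

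Let $\mathbf p\ne\mathbf q$ and $H(\mathbf p,\mathbf q)\ne0$. We show that $\mathbf p$ precedes $\mathbf q$. By (i), $g(\mathbf p)\le g(\mathbf q)$, so we may assume equality. The hybrid then has the same length as $w$ and is lexicographically at least $w$. Let $j$ be the least index with $p_j\ne q_j$, and apply (1) and (ii).

- If $j$ is odd, the hybrid begins with $w[0:p_j]F(q_j)$, while $w$ begins with $w[0:p_j]F(p_j)$. Hence $F(p_j)<F(q_j)$.
- If $j$ is even, the hybrid begins with $w[0:q_j]F(p_j)$, while $w$ begins with $w[0:q_j]F(q_j)$. Hence $F(p_j)>F(q_j)$.

In both cases $p_j$ precedes $q_j$ in $W_j$. So $H$ is triangular with non-zero diagonal. ∎

### A.2 Proof of part (a)

Let $w$ be the $\prec$-least word taking $x$ to $y$, and put $x_p:=x\cdot w[0:p]$. These tuples are pairwise distinct, since costs are positive. Set
$$d_i:=\max(1,m_i-1),\qquad D:=\prod_id_i,\qquad c:=k\lambda_k,\qquad n:=\Big\lfloor\frac{|w|}{6c}\Big\rfloor,\qquad \ell:=3n.$$
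If $n=0$, then $|w|+1\le6c\le\kappa_kD$. So assume $n\ge1$. For $m_i\ge3$, put $\beta_i:=(m_i-1)/(m_i-2)\le2$.

**Lemma 11.** Let $j\in[1,c]$ and $b:=6n(j-1)$. There are a set $W_j\subseteq[b,b+3n]$ of $n$ positions and a set $T_j\subseteq\{i\mid m_i\ge3\}$ such that:

- the map $p\mapsto(F(p),x_p|_{T_j})$ is injective on $W_j$;
- $\prod_{i\in T_j}\beta_i\le4\gamma_k$.

*Proof.* If $F$ is injective on $[b,b+n-1]$, take this interval and $T_j:=\emptyset$.

Otherwise, $F(a)=F(a')$ for some $b\le a<a'<b+n$. Then $w[a:a'+3n]$ has period $a'-a$. Hence $w[a:a+3n]$ is a prefix of $u^\omega$, where $u$ is the primitive root of $w[a:a']$. Put $\pi:=|u|<n$ and
$$W_j:=\{a+2s\pi+r\mid s\ge0,\ 0\le r<\pi,\ s\pi+r<n\}.$$
This set has $n$ elements. Each $p\in W_j$ satisfies $p\le a+2(n-1)<b+3n$ and $p+\pi<a+3n$.

Consider the orbit $y_s:=x_au^{2s+1}$, $s\ge0$, under $u^2$. Let $\mu_i$ and $\rho_i\le m_i$ be the preperiod and the period of its $i$-th component. For $s<s'$, we have $y_s[i]=y_{s'}[i]$ exactly when $s\ge\mu_i$ and $\rho_i$ divides $s'-s$. Every map $f$ on at most two points satisfies $f^3=f$. Therefore $m_i\le2$ implies $\mu_i=0$ and $\rho_i=1$.

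We put the following components into $T_j$:

- one that maximises $\mu_i$, if this maximum is positive;
- for each prime $z$ dividing some $\rho_i$, one that maximises the exponent of $z$ in $\rho_i$.

All of them have $m_i\ge3$. By construction, if $y_s$ and $y_{s'}$ agree on $T_j$, then they are equal.

A component chosen for an odd prime $z$ has $m_i\ge z$, so $\beta_i\le(z-1)/(z-2)$. Assign one such prime to each of these components. The assigned primes are distinct and there are at most $k$ of them, so these components contribute at most $\gamma_k$ to the product. At most two components remain, and they contribute at most $4$.

Finally, let $p=a+2s\pi+r$ and $q=a+2s'\pi+r'$ be elements of $W_j$ with the same image. The words $F(p)$ and $F(q)$ begin with the rotations of $u$ by $r$ and $r'$. Since $u$ is primitive, $r=r'$. Applying $u[r:\pi]$ to $x_p$ and $x_q$ shows that
$$y_s=x_{a+(2s+1)\pi}\qquad\text{and}\qquad y_{s'}=x_{a+(2s'+1)\pi}$$
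agree on $T_j$. They are thus equal. The tuples visited by $w$ are distinct, so $s=s'$. ∎

The windows $W_1,\dots,W_c$ given by Lemma 11 are $\ell$-spaced.

**The matrix.** For $i\in[1,k]$, $j\in[0,c]$ and $\mathbf p\in W$, let $A_{i,j}(\mathbf p)$ be the transition matrix of $s_j(\mathbf p)$ on $Q_i$, with one modification: if $j\ge1$ and $i\in T_j$, all rows other than row $x_{p_j}[i]$ are set to zero. Define
$$H_i(\mathbf p,\mathbf q):=\delta_{x[i]}\,A_{i,0}(\mathbf p)A_{i,1}(\mathbf q)A_{i,2}(\mathbf p)\cdots\delta_{y[i]}^{\mathsf T},\qquad H(\mathbf p,\mathbf q):=\prod_{i=1}^kH_i(\mathbf p,\mathbf q),$$
where the first product contains the $c+1$ matrices $A_{i,0},\dots,A_{i,c}$.

Thus $H(\mathbf p,\mathbf q)$ is $1$ if the hybrid takes $x$ to $y$ and passes a test at each cut, and is $0$ otherwise. The test at cut $j$ requires the current tuple to agree on $T_j$ with $x_{q_j}$ if $j$ is odd, and with $x_{p_j}$ if $j$ is even.

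**Lower bound on the rank.** The diagonal entries are $1$. Suppose that $\mathbf p\ne\mathbf q$ and $H(\mathbf p,\mathbf q)=1$. Condition (i) of Lemma 10 holds by the choice of $w$. Let $j$ be the least index with $p_j\ne q_j$. By (1), the test at cut $j$ says that $x_{p_j}$ and $x_{q_j}$ agree on $T_j$. Lemma 11 then gives $F(p_j)\ne F(q_j)$, which is condition (ii). Hence $\operatorname{rank}H=n^c$.

**Upper bound on the rank.** Fix $i$. Choose a basis of $\mathbb Q^{Q_i}$ indexed by $[0,m_i-1]$ whose vectors of non-zero index form a basis of $Z_i$. Expand the product defining $H_i$ in this basis. There is one term for each sequence $(\alpha_1,\dots,\alpha_c)$ of indices, where $\alpha_j$ is the summation index between $A_{i,j-1}$ and $A_{i,j}$. Each term is a function of $\mathbf p$ times a function of $\mathbf q$, so it has rank at most one.

If $1\le j<c$ and $i\notin T_j$, then $A_{i,j}$ preserves $Z_i$, whatever its argument. So the terms with $\alpha_j\ne0$ and $\alpha_{j+1}=0$ vanish identically.

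Let $t_i$ be the number of indices $j$ with $i\in T_j$, and split $[1,c]$ after each such $j$. This gives at most $t_i+1$ intervals. On each interval, a surviving sequence consists of zeros followed by non-zero indices. An interval of length $r$ therefore allows $\sum_{s=0}^r(m_i-1)^s$ sequences.

- If $m_i\ge3$, this sum is at most $\beta_id_i^{\,r}$. Hence $\operatorname{rank}H_i\le\beta_i^{t_i+1}d_i^{\,c}\le(c+1)\beta_i^{t_i}d_i^{\,c}$.
- If $m_i\le2$, then $t_i=0$ and $\operatorname{rank}H_i\le c+1$.

Rank is submultiplicative under entrywise products, so
$$n^c\le(c+1)^kD^c\prod_{j=1}^c\prod_{i\in T_j}\beta_i\le(c+1)^k(4\gamma_kD)^c.$$
Since $c+1\le(k+1)^2\le4^{\lambda_k}$, we have $(c+1)^k\le4^c$. Thus $n\le16\gamma_kD$. As $\gamma_kD\ge2$,
$$|w|+1\le6c(n+1)\le99\,c\,\gamma_kD\le\kappa_kD.\qquad∎$$

### A.3 Proof of part (b)

Let words act linearly on a vector space $V$. A word $w$ is *irreducible for* $v\in V$ if
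$$vw\notin\operatorname{span}\{vu\mid u\prec w\}.$$
Let $\operatorname{len}(V)$ be the least $N$, possibly infinite, such that no word of length at least $N$ is irreducible for any vector.

**Lemma 12.** Let $V$ be a direct sum of $r\ge1$ invariant subspaces, each of dimension at most $d$, where $d\ge1$. Suppose that there are integers $0\le e'<e$ such that $u^e$ and $u^{e'}$ act identically on $V$ for every word $u$. Then
$$\operatorname{len}(V)\le2(e+1)\,d\,\lceil\log_2(r+1)\rceil.$$

*Proof.* Put $n:=2d$, $\ell:=en$ and $c:=\lceil\log_2(r+1)\rceil$. Suppose that $w$ is irreducible for $v$ and that $|w|\ge c(n+\ell)$. The word $w$ has no factor $u^e$ with $u$ non-empty, since replacing it by $u^{e'}$ would give a cheaper word with the same action.

Let $W_j$ consist of the $n$ consecutive positions starting at $(j-1)(n+\ell)$. These windows are $\ell$-spaced. If $F(p)=F(q)$ for $p<q$ in one window, then $w[p:q+\ell]$ has period $q-p<n$, and so begins with $w[p:q]^e$. Hence $F$ is injective on each window.

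Choose a linear form $f$ with $f(vw)\ne0$ and $f(vu)=0$ for all $u\prec w$. By Lemma 10, the matrix
$$H(\mathbf p,\mathbf q):=f\big(v\cdot\operatorname{hyb}(\mathbf p,\mathbf q)\big)$$
has rank $n^c=2^cd^c>rd^c$.

Now split $v$ into its $r$ components. In each summand, expand the product of the $c+1$ segment matrices in a basis. This writes $H$ as a sum of at most $rd^c$ terms, each a function of $\mathbf p$ times a function of $\mathbf q$. So $\operatorname{rank}H\le rd^c$, a contradiction. ∎

**Lemma 13.** If $U\subseteq V$ is invariant, then $\operatorname{len}(V)\le\operatorname{len}(V/U)+\operatorname{len}(U)$.

*Proof.* Assume that the right side is finite. Let $v\in V$ and $w=w_1w_2$, with $|w_1|=\operatorname{len}(V/U)$ and $|w_2|\ge\operatorname{len}(U)$. There are scalars $a_u$ such that
$$v':=vw_1-\sum_{u\prec w_1}a_u\,vu\in U.$$
Moreover, $v'w_2$ is a linear combination of vectors $v'u'$ with $u'\prec w_2$. Hence $vw$ is a linear combination of vectors $vuw_2$, $vw_1u'$ and $vuu'$, with $u\prec w_1$ and $u'\prec w_2$. The words $uw_2$, $w_1u'$ and $uu'$ all precede $w$. ∎

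We apply the lemmas to $V:=\bigotimes_i\mathbb Q^{Q_i}$, whose standard basis is indexed by $\prod_iQ_i$. Let $w$ be the $\prec$-least word taking $x$ to $y$. It is irreducible for $\delta_x$, because every smaller word sends $\delta_x$ to a basis vector other than $\delta_y$. So $|w|+1\le\operatorname{len}(V)$.

Let $U_s$ be spanned by the pure tensors whose $i$-th factor lies in $Z_i$ for at least $s$ indices $i$. These subspaces are invariant, and $V=U_0\supseteq\dots\supseteq U_{k+1}=0$. Words act as the identity on each one-dimensional space $\mathbb Q^{Q_i}/Z_i$. We therefore have an isomorphism, compatible with the action,
$$U_s/U_{s+1}\cong\bigoplus_{I\subseteq[1,k],\ |I|=s}\ \bigotimes_{i\in I}Z_i.$$
There are $\binom ks$ summands, each of dimension at most $(m-1)^s$.

Put $e:=m-1+\operatorname{lcm}(1,\dots,m)$. Every map $f$ on at most $m$ points satisfies $f^e=f^{m-1}$, so Lemma 12 applies to each quotient. For $j\ge1$, we have $\binom kj+1\le(k+1)^j$. Using Lemma 13 and $m-1\ge2$, we obtain
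$$
\begin{aligned}
\operatorname{len}(V)&\le2(e+1)\sum_{j=0}^k(m-1)^{k-j}\Big\lceil\log_2\Big(\binom kj+1\Big)\Big\rceil\\
&\le2(e+1)(m-1)^k\Big(1+\lambda_k\sum_{j\ge1}j2^{-j}\Big)\\
&\le6(e+1)\lambda_k(m-1)^k=C_m\lambda_k(m-1)^k.\qquad∎
\end{aligned}
$$

## B Proofs of Theorem 4 and Corollary 6

All formulas in this section belong to $\mathsf L'$. A *context* $K$ is a syntax tree with exactly one hole at a leaf, and $K[\chi]$ is the result of filling the hole with $\chi$. Its *cost* is its number of nodes other than the hole. It is *unary* if all its operators are unary.

**Lemma 14.** Let $\mathcal K$ be the class of all contexts or the class of unary contexts. Suppose that $K\in\mathcal K$, that $K[\chi]$ is a formula, and that no cheaper $K'\in\mathcal K$ gives a formula $K'[\chi]$ of the same value. Then the path from the hole to the root of $K$ has at most $h_{\mathcal S}$ nodes, including the hole.

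*Proof.* Fix a type $\tau$ occurring on this path in $K[\chi]$. Let $\chi_0,\dots,\chi_L$ be the subformulas of type $\tau$ on the path, from bottom to top. Write $\chi_t=K_t[\chi_{t-1}]$, where $K_t$ is the context between the two nodes.

Each $K_t$ has positive cost and sends formulas of type $\tau$ to formulas of type $\tau$. Let $Q_M\subseteq\mathsf{SEM}_M(\tau)$ be the set of values in $M$ of formulas of type $\tau$. By Assumption 2, $K_t$ induces a total map on each $Q_M$.

Regard the $K_t$ as letters. The word $K_1\cdots K_L$ takes $\mathsf{sem}(\chi_0)$ to $\mathsf{sem}(\chi_L)$. It has minimum cost among such words: substituting a cheaper one into $K$ would give a cheaper context in $\mathcal K$ and preserve the value at the root.

Proposition 5 bounds $L+1$ by both
$$\kappa_k\prod_M\max(1,|\mathsf{SEM}_M(\tau)|-1)\qquad\text{and}\qquad C_m\lambda_k(m-1)^k.$$
A word of minimum cost visits no tuple twice, so also $L+1\le\prod_M|\mathsf{SEM}_M(\tau)|$. Summing each of the three bounds over $\tau$ proves the lemma. ∎

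Call a formula *reduced* if it has minimum tree size among the formulas with its value. Applying Lemma 14 with the hole at any leaf shows that reduced formulas have height at most $h_{\mathcal S}$.

**Proof of Corollary 6.** By induction, $R_t$ is the set of values of formulas of height at most $t$. Every value of a formula is the value of a reduced formula. ∎

**Proof of Theorem 4(1).** A separating formula of minimum tree size is reduced, which proves the second assertion.

For the first, we choose a reduced formula $\varphi_X$ for every attained value $X$, by induction on the minimum tree size for $X$. Take any reduced formula of value $X$. Its arguments are reduced and have smaller tree size. Replace each argument, of value $Y$ say, by $\varphi_Y$. This preserves the value and the tree size, and defines $\varphi_X$.

Every subformula of $\varphi_X$ is some $\varphi_Y$. As in [3], this gives $\mathsf{sz}(\varphi_X)\le n_{\mathcal S}$. Since $\varphi_X$ is reduced, $\mathsf{ht}(\varphi_X)\le h_{\mathcal S}$, and hence $\mathsf{tr}(\varphi_X)<2^{h_{\mathcal S}}$. Take $X:=\mathsf{sem}(\psi)$. ∎

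**Proof of Theorem 4(2).** Let $E$ consist of $\psi$ and the arguments of its binary subformulas, so that $|E|\le2\,\mathsf{bin}(\psi)+1$. For $\theta\in E$, we define by induction a formula $\widehat\theta$ with the same value.

Write $\theta=K[\chi]$, where $K$ is a possibly empty unary context and $\chi$ is a constant or has the form $\mathsf o(\theta_1,\theta_2)$. Put $\chi':=\chi$ in the first case and $\chi':=\mathsf o(\widehat\theta_1,\widehat\theta_2)$ in the second. Choose a cheapest unary context $K'$ such that $K'[\chi']$ is a formula with the value of $\theta$. One exists because $K$ is a candidate. Set $\widehat\theta:=K'[\chi']$.

By Lemma 14, the path from $\chi'$ to the root of $\widehat\theta$ carries at most $h_{\mathcal S}$ formulas. Every subformula of $\widehat\psi$ lies on one of these $|E|$ paths. Hence $\widehat\psi$ is separating and has size at most $|E|\,h_{\mathcal S}$. ∎

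## C Proofs of the lower bounds

We specify an instance by sets $Q_i$ of $m_i$ values, operations acting componentwise on $\prod_iQ_i$, and a target tuple. The $i$-th model satisfies a formula when its value equals the target in component $i$. Assumption 2 then holds, and the separating formulas are those whose value is the target.

Unless stated otherwise, $Q_i:=\{\bot\}\cup[0,\top_i]$ with $\top_i:=m_i-2$. The constant has value $(0,\dots,0)$, and the target is $\top:=(\top_1,\dots,\top_k)$. For $i\in[1,k]$, define
$$
f_i(y)[j]:=\begin{cases}
0&\text{if }j<i\text{ and }y[j]=\top_j,\\
y[j]+1&\text{if }j=i\text{ and }y[j]\in[0,\top_j-1],\\
y[j]&\text{if }j>i,\\
\bot&\text{otherwise.}
\end{cases}
$$
A component equal to $\bot$ stays equal to $\bot$. We read a tuple without $\bot$ as a number in mixed radix, with component 1 least significant. For such a tuple $y$, either $f_i(y)$ contains $\bot$ or it is the successor of $y$. The second case occurs exactly when $i$ is the least index with $y[i]\ne\top_i$.

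### C.1 Proof of Proposition 8

For item 1, use the operators $f_1,\dots,f_k$. The target is reachable, and only by counting through all $D$ numbers.

For item 2, let $f_i'(y,z)[j]$ be $f_i(y)[j]$ if $y[j]=z[j]$, and $\bot$ otherwise. The result avoids $\bot$ exactly when $y=z$ and $f_i(y)$ avoids $\bot$. By induction, each number $t\in[0,D-1]$ is attained, and only by a complete binary tree of height $t+1$. The target therefore needs $2^D-1$ nodes.

For item 3, keep $Q_1$, let $Q_i:=\{0,1\}$ for $i\ge2$, and take the target $(\top_1,1,\dots,1)$. Use $f_1$ and operators $g_2,\dots,g_k$. In component 1, the operator $g_i$ sends $\top_1$ to $0$ and all other values to $\bot$. It sets component $i$ to $1$ and leaves the other components unchanged.

A formula reaches the target exactly when it uses every $g_i$ and applies $f_1$ exactly $m_1-2$ times before, between and after the occurrences of these operators. The least possible height is
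$$1+(k-1)+k(m_1-2)=k(m_1-1)=kD.\qquad∎$$

### C.2 Proof of Proposition 9

Here all $\top_i\ge1$. Use the binary operators
$$
\mathsf o_i(y,z)[j]:=\begin{cases}f_i(y)[j]&\text{if }j=i\text{ or }z[j]=\top_j,\\ \bot&\text{otherwise.}\end{cases}
$$
The *support* of a tuple is the set of components where it differs from $\bot$. A formula *matches* a tuple $t$ if its value agrees with $t$ on the support of $t$. For $I\subseteq[1,k]$, let $\top_I$ be the tuple equal to $\top$ on $I$ and to $\bot$ elsewhere. If the support of a tuple contains $I$, its *$I$-number* is the mixed-radix number formed by its components in $I$.

**The sample is separable.** We construct a formula $\theta_I$ matching $\top_I$, by induction on $|I|$. Start from the constant. While the current formula $\chi$ does not match $\top_I$, let $i\in I$ be the least index at which its value differs from $\top_i$. Replace $\chi$ by $\mathsf o_i(\chi,\theta_{I\setminus\{i\}})$. This keeps $I$ in the support and increases the $I$-number by one, so the process ends. The formula $\theta_{[1,k]}$ is separating.

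**Two properties of formulas.** The *spine* of a formula is the branch that always follows the first argument. Since $\bot$ propagates from first arguments, the support at every node of the spine contains the support at the root.

- **(P1)** If $\chi$ matches $\top_I$, then every tuple with support $I$ is matched by a subformula of $\chi$.

  Indeed, go up the spine from the constant. An operator $\mathsf o_i$ with $i\in I$ increases the $I$-number by exactly one. An operator $\mathsf o_i$ with $i\notin I$ can only reset digits in $I$, so it does not increase that number. The $I$-number goes from zero to its maximum, and hence takes every value.

- **(P2)** If the value of $\chi$ has support $J$ and $\mathsf o_i$ occurs on its spine, then a proper subformula of $\chi$ matches $\top_{J\setminus\{i\}}$.

  Indeed, the second argument of that occurrence does so, by the definition of $\mathsf o_i$.

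Note also that if component $i$ holds a positive integer at some node of a spine, then $\mathsf o_i$ occurs on that spine.

**Every tuple is matched.** Let $\varphi$ be separating, so that it matches $\top_{[1,k]}$. If a subformula matches $\top_I$ and $i\in I$, then $\mathsf o_i$ occurs on its spine. By (P2), some subformula matches $\top_{I\setminus\{i\}}$. By downward induction, every $\top_I$ is matched by a subformula of $\varphi$. By (P1), so is every tuple.

**Many tuples occur as values.** Let $t$ be a tuple with $t[k]\in[1,\top_k]$, and let $I$ be its support. Choose a subformula $\chi$ of $\varphi$ that matches $t$ and has no proper subformula matching $t$. Let $J\supseteq I$ be the support of its value. We claim that $J=I$.

Suppose that $i\in J\setminus I$, so that $i<k$. Since $t[k]\ge1$, the operator $\mathsf o_k$ occurs on the spine of $\chi$. Its result is not $\bot$ in component $i$, so its first argument holds $\top_i\ge1$ there. Hence $\mathsf o_i$ also occurs on the spine.

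By (P2), a proper subformula of $\chi$ matches $\top_{J\setminus\{i\}}$, and therefore matches $\top_I$. By (P1), that subformula has a subformula matching $t$. This contradicts the choice of $\chi$.

Thus $J=I$, and $\chi$ has value exactly $t$. There are $(m_k-2)\prod_{i<k}m_i$ such tuples $t$, and they give distinct subformulas of $\varphi$. ∎
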